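# An Eckart–Young Formula for Orthogonal Tensor Approximation: Analysis, Sharpness and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with multi-way affinities relaxes to approximating a tensor by $k$ orthogonal rank-one terms. For matrices, the optimal error is the tail $\tau_k$ of the singular values. For tensors the problem is NP-hard, and the multilinear SVD does not solve it. We prove that the multilinear SVD nevertheless determines the optimal error, in closed form, up to a factor depending only on the order. For every real tensor of order $m\ge3$, symmetric or not, the error lies between $\max\{\tau_k,\delta/3\}$ and $\tau_k+C\sqrt m\,\delta$. Here $C$ is an absolute constant, and $\delta$ measures how much the positive polar factors of the flattenings change under partial transposition. The bounds involve no dimension, eigen-gap or condition number, and the factor $\sqrt m$ is optimal. The proof treats the tensor as a broadcast process on a binary tree. As applications, we obtain a sharp stability bound for the equations defining orthogonally decomposable tensors, and a formula for how well a weighted hypergraph can be clustered.

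## Introduction

For a matrix, one SVD reveals how well the data can be explained by $k$ orthogonal components (Eckart and Young 1936). A large tail of singular values rules out a good fit, and a small tail guarantees one. The same question for tensors arises in independent component analysis (Comon 1994), in the tensor SVD of Chen and Saad (2009), and in hypergraph partitioning.

In the last setting, Ghoshdastidar and Dukkipati (2015) introduced the squared associativity of a partition and relaxed its maximization to orthogonal tensor approximation. Their Theorem 3 states that the leading vectors of the multilinear SVD (De Lathauwer, De Moor, and Vandewalle 2000) solve the relaxation. As an example below shows, this fails in general. Indeed, the case $k=1$ is already NP-hard (Hillar and Lim 2013). We ask what the multilinear SVD does reveal about the optimum.

Tensors with zero error, called orthogonally decomposable or *odeco*, are well understood. Boralevi et al. (2017) characterize them by quadratic equations, and Thapliyal (1999) characterizes their complex analogues through separability of reduced states. Draisma, Ottaviani, and Tocino (2018) extend the Eckart–Young theorem by locating the critical points of the distance function. These exact results do not estimate the error.

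A second line of work gives algorithms. Ma, Shi, and Steurer (2016) recover orthonormal components under a perturbation whose flattening has small operator norm. He and Kressner (2022) jointly diagonalize matrices that are near a commuting family, losing a polynomial factor in the dimension. Yang (2021) gives approximation bounds for the maximization form of the problem. None of these yields a formula for the optimum.

Closest to our work are theorems that deduce nearness to an exact structure from approximate identities. Glebsky (2010) and Filonov and Kachkovskiy (2010) treat almost commuting matrices in the Hilbert–Schmidt norm. Their bounds weaken as the number of matrices grows, and a tensor has $n^{m-2}$ slices. Kitaev (2024) proves a dimension-free result for approximate $C^*$-algebras, whose axioms must hold uniformly over all elements. To our knowledge, no published result gives a two-sided, dimension-free formula for the error of orthogonal approximation.

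In this paper, **(1)** we give such a formula for every real tensor and every $k$ (Theorem 3). **(2)** We prove it for symmetric tensors by a power iteration on tight frames, and then **(3)** reduce arbitrary tensors to a partially symmetric case. **(4)** We show that the dependence on the order is optimal, and derive consequences for the defining equations and for hypergraph partitioning.

## Tensors and the polar defect

All tensors are real, and $\|\cdot\|$ is the Frobenius norm. Let $\mathbf W\in\mathbb R^{n_1\times\dots\times n_m}$ with $m\ge3$. Its flattening $\widehat W_l$ has rows indexed by mode $l$ and columns indexed by the other modes. We write $\times_l$ for the mode-$l$ product and $|M|=(M^TM)^{1/2}$.

**Definition 1.** *For $k\le\min_l n_l$, let*
$$E_k(\mathbf W)=\min\Big\|\mathbf W-\sum_{j=1}^k\lambda_j\,b_j^1\otimes\dots\otimes b_j^m\Big\|,$$
*where $\lambda_j\in\mathbb R$ and $b_1^l,\dots,b_k^l$ are orthonormal for each $l$. For symmetric $\mathbf W$, define $E_k^{\rm sym}$ by also requiring $b_j^1=\dots=b_j^m$.*

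Optimizing the coefficients gives
$$(E_k^{\rm sym})^2=\|\mathbf W\|^2-\max_{b_1,\dots,b_k\text{ orthonormal}}\ \sum_{j=1}^k\big(\mathbf W\times_1b_j^T\cdots\times_mb_j^T\big)^2. \tag{1}$$
The maximum in (1) is the relaxed squared associativity.

To see that singular vectors need not attain it, take $\mathbf W=e_1^{\otimes3}+e_2^{\otimes3}+t(e_1+e_2)^{\otimes3}$ with $t>0$ and $k=2$. The left singular vectors of $\widehat W_1$ are $(e_1\pm e_2)/\sqrt2$. As $t\to0$ their objective tends to $1/2$, while that of $e_1,e_2$ tends to $2$.

Our formula uses the *right* singular vectors. If $\widehat W_l=U\Sigma V^T$, put
$$T_l=|\widehat W_l|=V\Sigma V^T .$$
For $r\ne l$, the partial transpose $T_l^{(r)}$ is obtained by exchanging the mode-$r$ components of the row and column indices. In quantum information, $T_l$ is known as a canonical purification (Dutta and Faulkner 2021).

**Definition 2.** *Let $\delta_{lr}=\|T_l-T_l^{(r)}\|$. The polar defect and the spectral tail of $\mathbf W$ are*
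$$\delta=\Big(\frac1{m(m-1)}\sum_{l\ne r}\delta_{lr}^2\Big)^{1/2},\qquad \tau_k=\Big(\sum_{i>k}\sigma_i(\widehat W_1)^2\Big)^{1/2}.$$

Any mode may serve as mode 1. For a symmetric tensor, all the $\delta_{lr}$ equal $\delta$.

**Theorem 3.** *For every real tensor of order $m\ge3$ and every $k\le\min_l n_l$,*
$$\max\{\tau_k,\ \delta/3\}\ \le\ E_k\ \le\ \tau_k+C\sqrt m\,\delta,$$
*with $C=4\cdot10^4$. If the tensor is symmetric, then also*
$$E_k\le E_k^{\rm sym}\le\tau_k+500\sqrt m\,\delta.$$

For matrices $\delta=0$, and the first display reduces to the Eckart–Young theorem. We have not optimized the constants.

The lower bound is short. We use the inequality of Araki and Yamagami (1981), valid for any two matrices of the same size:
$$\big\||M|-|M'|\big\|\le\sqrt2\,\|M-M'\|. \tag{2}$$
It shows that each $\delta_{lr}$ is $2\sqrt2$-Lipschitz in $\mathbf W$. An odeco tensor has $T_l=\sum_j|\lambda_j|\bigotimes_{r\ne l}b_j^r(b_j^r)^T$, so its defects vanish. Hence $\delta\le3E_k$. Also $\tau_k\le E_k$, because $\tau_k$ is the distance from $\widehat W_1$ to the matrices of rank at most $k$.

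For the upper bounds we can dispose of $k$ at once. Express $\mathbf W$ in orthonormal bases. Let $\mathbf A$ retain a set of its entries, no two of which share an index in any mode, and let $\mathbf A_k$ retain the $k$ largest of these in magnitude. Then
$$\|\mathbf W-\mathbf A_k\|^2=\|\mathbf W-\mathbf A\|^2+\tau_k(\mathbf A)^2,\qquad \tau_k(\mathbf A)\le\tau_k(\mathbf W)+\|\mathbf W-\mathbf A\|.$$
Therefore
$$\|\mathbf W-\mathbf A_k\|\le\tau_k(\mathbf W)+\sqrt2\,\|\mathbf W-\mathbf A\|. \tag{3}$$
It remains to construct $\mathbf A$ from the smallness of $\delta$ alone.

## Diagonalization by frame iteration

Let $\mathbf U\in\mathbb R^{n\times n\times n\times N}$ be symmetric in its first three modes. Fixing the last two indices $\alpha=(i_3,\nu)$ gives a symmetric $n\times n$ slice $L_\alpha$. For an orthonormal basis $B=(b_1,\dots,b_n)$, put
$$\operatorname{off}(B)^2=\sum_\alpha\sum_{i\ne j}(b_i^TL_\alpha b_j)^2 .$$

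**Proposition 4.** *There is an orthonormal basis with $\operatorname{off}(B)\le500\,\delta_{12}(\mathbf U)$.*

In this section and the next, $\delta$ stands for $\delta_{12}(\mathbf U)$. Let $H=(\sum_\alpha L_\alpha^2)^{1/2}$. The first three modes are supported on the range of $H$. After restricting to that range and rotating, we may assume that $H=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$.

The matrix $|\widehat U_1|=\widehat U_1^TH^{-1}\widehat U_1$ has blocks $L_\alpha H^{-1}L_\beta$. Thus
$$\delta^2=\sum_{\alpha,\beta}\|D_{\alpha\beta}\|^2,\qquad D_{\alpha\beta}=L_\alpha H^{-1}L_\beta-L_\beta H^{-1}L_\alpha. \tag{4}$$

On $n\times n$ matrices, define
$$\Phi X=H^{-1}\Big(\sum_\alpha L_\alpha XL_\alpha\Big)H^{-1},\qquad \langle X,Y\rangle=\operatorname{tr}(HXHY).$$
Then $\langle\Phi X,Y\rangle=\sum_\alpha\operatorname{tr}(L_\alpha XL_\alpha Y)=\langle X,\Phi Y\rangle$. The map $\Phi$ preserves symmetry, antisymmetry and the semidefinite order, and $\Phi I=I$. On symmetric matrices, $\langle\cdot,\cdot\rangle$ is an inner product, so there $\Phi$ is self-adjoint with spectrum in $[-1,1]$.

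A *frame* is a finite family of nonzero vectors $f$ with $\sum_fff^T=I$. For members $f,g$ of a frame, write
$$w_f=\|Hf\|^2,\qquad u_f=\frac{Hf}{\|Hf\|},\qquad z_{fg\nu}=\mathbf U\times_1f^T\times_2g^T\times_4e_\nu^T\in\mathbb R^n,$$
and $p_{fg}=\sum_\nu\|z_{fg\nu}\|^2$. Note that $z_{fg\nu}=z_{gf\nu}$. If $Y=\sum_f\xi_fff^T$, the symmetry of $\mathbf U$ gives
$$\sum_{f,g,\nu}\xi_f\,z_{fg\nu}z_{fg\nu}^T=H(\Phi Y)H,\qquad \sum_gp_{fg}=w_f,\qquad \sum_{f,g}p_{fg}\xi_f\xi_g=\langle Y,\Phi Y\rangle. \tag{5}$$
Taking $\xi_f=1$ shows that the nonzero vectors $H^{-1}z_{fg\nu}$ again form a frame. This leads to Algorithm 1.

**Algorithm 1** Frame iteration

Given: the tensor $\mathbf U$ and a number of rounds $t$.

1. Let $\mathcal F_0$ consist of the nonzero vectors $(e_i\pm e_j)/(2\sqrt n)$, over all ordered pairs $(i,j)$ and both signs.
2. For $s=1,\dots,t$, let $\mathcal F_s$ consist of the nonzero vectors $H^{-1}z_{fg\nu}$ with $f,g\in\mathcal F_{s-1}$.
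3. Group the directions $u_f$, $f\in\mathcal F_t$, and orthogonalize the group representatives as in Lemma 7.

## Analysis of the iteration

Write $\operatorname{dist}(x,y)$ for the distance from $x$ to the line spanned by $y$, and $[X,Y]=XY-YX$. We first show that the iteration produces approximate eigenvectors simultaneously for *all* symmetric matrices that nearly commute with the slices. The argument adapts the second-moment calculation of Kesten and Stigum (1966): averaging over two children reduces variance faster than the signal decays.

**Lemma 5.** *Let $\eta=n(\sigma_1/\sigma_n)^2(8/9)^t$. For every symmetric $X$,*
$$\sum_{f\in\mathcal F_t}\operatorname{dist}(XHf,u_f)^2\le2\sum_\alpha\|[X,L_\alpha]\|^2+\eta\|HX\|^2.$$

*Proof.* With sums over $\mathcal F_s$, define
$$J_s(X)=\sum_fw_f(u_f^TXu_f)^2,\qquad Q_s(Y)=\inf\Big\{\sum_fw_f\xi_f^2:\ \sum_f\xi_fff^T=Y\Big\}.$$
If $Y=\sum_f\xi_fff^T$, then $\langle X,Y\rangle=\sum_fw_f\xi_f\,u_f^TXu_f$. Hence
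$$J_s(X)\ge2\langle X,Y\rangle-Q_s(Y). \tag{6}$$

In $\mathcal F_0$, the coefficients $\pm nY_{ij}$ represent any symmetric $Y$. This gives
$$Q_0(Y)\le n\sigma_1^2\|Y\|^2\le n(\sigma_1/\sigma_n)^2\langle Y,Y\rangle.$$
If $\xi$ represents $Y$ in $\mathcal F_s$, then by (5) the coefficients $(\xi_f+\xi_g)/2$ represent $\Phi Y$ in $\mathcal F_{s+1}$. Their cost is $\frac12\sum_fw_f\xi_f^2+\frac12\langle Y,\Phi Y\rangle$. Thus
$$Q_{s+1}(\Phi Y)\le\tfrac12Q_s(Y)+\tfrac12\langle Y,Y\rangle.$$

On symmetric matrices, let $\Pi$ be the spectral projection of $\Phi$ for eigenvalues at least $3/4$. For $Y$ in its range, unrolling the recursion yields
$$Q_t(Y)\le2^{-t}Q_0(\Phi^{-t}Y)+\sum_{s=1}^t2^{-s}\langle Y,\Phi^{-2s}Y\rangle\le\eta\langle Y,Y\rangle+\langle Y,(2\Phi^2-1)^{-1}Y\rangle.$$
Apply (6) with $Y=(2\Phi^2-1)\Pi X$, for which $\langle Y,Y\rangle\le\langle X,X\rangle$. We have $2\theta^2-1\ge4\theta-3$ for all $\theta$, and $4\theta-3<0$ for $\theta<3/4$. Therefore
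$$J_t(X)\ge\langle X,(2\Phi^2-1)\Pi X\rangle-\eta\langle X,X\rangle\ge4\langle X,\Phi X\rangle-(3+\eta)\langle X,X\rangle.$$

The left side of the lemma equals $\|HX\|^2-J_t(X)$. The claim follows from $\langle X,X\rangle\le\|HX\|^2$ and
$$\sum_\alpha\|[X,L_\alpha]\|^2=2\|HX\|^2-2\langle X,\Phi X\rangle.\qquad\square$$

The defect (4) concerns the nonsymmetric matrices $L_\alpha H^{-1}$. We replace them by symmetric matrices $X_\alpha$, with antisymmetric remainders $R_\alpha=L_\alpha-X_\alpha H$:
$$(X_\alpha)_{ij}=\frac{2(L_\alpha)_{ij}}{\sigma_i+\sigma_j},\qquad (R_\alpha)_{ij}=\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}(L_\alpha)_{ij}.$$
The next lemma says that a tensor with small defect barely couples different singular scales. This removes any dependence on the condition number.

**Lemma 6.** $\sum_\alpha\|R_\alpha\|^2\le50\,\delta^2$.

*Proof.* Let $Z$ be antisymmetric, and put $Y=Z-\Phi Z$, $a=\|HZ\|$ and $a'=\|HY\|$. We first show that $a\le5a'$.

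For $l=1,2,3$, the tensor $\mathbf Z_l=\mathbf U\times_lZ$ has norm $a$. By symmetry, any two of these tensors have Euclidean inner product
$$\sum_\alpha\operatorname{tr}(L_\alpha ZL_\alpha Z)=\langle Z,Z\rangle-\langle Y,Z\rangle\le aa',$$
where we used $\langle Z,Z\rangle=-\sum_{i,j}\sigma_i\sigma_jZ_{ij}^2\le0$.

The matrix $\widehat U_1^TH^{-1}$ has orthonormal columns. Multiplying the mode-1 flattening of $\mathbf Z_2$ on the right by it gives $-H\Phi Z$. The same holds for $\mathbf Z_3$, by symmetry in modes 2 and 3. Consequently
$$a^2-2aa'\le\|H\Phi Z\|^2\le\big\|\tfrac12(\mathbf Z_2+\mathbf Z_3)\big\|^2\le\tfrac12(a^2+aa'),$$
so $a\le5a'$. In particular, $1-\Phi$ is invertible on antisymmetric matrices.

Now fix $\alpha$, let $K=H^{-1}L_\alpha$, and set
$$G=\sum_\beta D_{\alpha\beta}L_\beta H^{-1}=H(K-\Phi K).$$
The same orthonormal columns give $\|G\|^2\le\sum_\beta\|D_{\alpha\beta}\|^2$.

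Choose the antisymmetric matrix $Y_{ij}=(R_\alpha)_{ij}/(\sigma_i+\sigma_j)$, and write $Y=Z-\Phi Z$ with $Z$ antisymmetric. Pairing the entries $(i,j)$ and $(j,i)$ shows that $\langle K,Y\rangle=\frac12\|R_\alpha\|^2$ and $\|HY\|^2\le\frac12\|R_\alpha\|^2$. Hence
$$\tfrac12\|R_\alpha\|^2=\langle K-\Phi K,Z\rangle=\operatorname{tr}(GHZ)\le\tfrac5{\sqrt2}\|G\|\,\|R_\alpha\|.$$
Thus $\|R_\alpha\|^2\le50\|G\|^2$, and we sum over $\alpha$. □

Define the *impurity* of a frame by
$$\iota=\sum_{f,\alpha}\operatorname{dist}(L_\alpha f,u_f)^2.$$
We bound it for $\mathcal F_t$. Let $\mu^2=\sum_\alpha\|R_\alpha\|^2$. Since $X_\alpha=(L_\alpha-R_\alpha)H^{-1}=H^{-1}(L_\alpha+R_\alpha)$,
$$[X_\alpha,L_\beta]=D_{\alpha\beta}-R_\alpha H^{-1}L_\beta-L_\beta H^{-1}R_\alpha.$$
Using $\sum_\beta L_\beta^2=H^2$, we get $\sum_{\alpha,\beta}\|[X_\alpha,L_\beta]\|^2\le(\delta+2\mu)^2$. Also
$$L_\alpha f=X_\alpha Hf+R_\alpha f,\qquad \sum_\alpha\|HX_\alpha\|^2=\|\mathbf U\|^2+\mu^2\le2\|\mathbf U\|^2.$$
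Lemmas 5 and 6 now give
$$\sqrt\iota\le\sqrt2(\delta+2\mu)+\mu+\sqrt{2\eta}\,\|\mathbf U\|\le29\,\delta+\sqrt{2\eta}\,\|\mathbf U\|. \tag{7}$$

Next we round a frame of small impurity. For unit vectors, $d(u,v)=\operatorname{dist}(u,v)$ is the sine of the angle between their lines. It equals $\|uu^T-vv^T\|/\sqrt2$, so it satisfies the triangle inequality. In quantum language, the frame is the square-root measurement of the vectors $Hf$ (Hausladen and Wootters 1994), and $s_f$ below is a measure-and-prepare error of the kind studied by Fuchs and Sasaki (2003).

**Lemma 7.** *For any frame of impurity $\iota$, there are an orthonormal basis $B$ and labels $j(f)$ such that*
$$\sum_f\operatorname{dist}(Hf,b_{j(f)})^2\le120\,\iota.$$

*Proof.* Put $s_f=\sum_g(g^Tu_f)^2d(u_f,u_g)^2$.

*Bounding $s_f$ on average.* For $z=z_{fg\nu}$ we have $\|z\|\,d(u_f,u_g)\le\operatorname{dist}(z,u_f)+\operatorname{dist}(z,u_g)$. The squares of either term on the right sum to $\iota$ over $f,g,\nu$. Hence $\sum p_{fg}d(u_f,u_g)^2\le4\iota$.

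Apply $\langle Y,\Phi Y\rangle\le\langle Y,Y\rangle$ to $Y=\sum_f(u_f)_i(u_f)_jff^T$ and sum over $i,j$. This gives
$$\sum_{f,g}p_{fg}(u_f^Tu_g)^2\le\sum_{f,g}(f^THg)^2(u_f^Tu_g)^2.$$
The weights $p_{fg}$ and $(f^THg)^2$ both total $\operatorname{tr}H^2$. Therefore
$$\sum_fw_fs_f=\sum_{f,g}(f^THg)^2d(u_f,u_g)^2\le4\iota. \tag{8}$$

*Grouping.* Let $\theta\in[0,\pi/2]$ be the angle between the lines of $u_f$ and $u_h$. By the frame identity, the triangle inequality and Cauchy–Schwarz,
$$\cos\theta\sin\theta\le\sum_g|g^Tu_f|\,|g^Tu_h|\big(d(u_f,u_g)+d(u_g,u_h)\big)\le\sqrt{s_f}+\sqrt{s_h}. \tag{9}$$
Call $f$ *good* if $s_f\le1/25$. If no vector is good, (8) proves the lemma for any basis.

For two good vectors, (9) forces $\tan\theta\le1/2$ or $\tan\theta\ge2$. Since $2\arctan\frac12<\arctan2$, the first alternative is an equivalence relation. Let $\omega_j$ be the total weight $\sum w_f$ of class $j$. Let $v_j=u_{h_j}$, where $h_j$ minimizes $s_h$ in that class. By (9), every $f$ in class $j$ satisfies $d(u_f,v_j)^2\le5s_f$.

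*Orthogonalizing.* Assign every frame vector $g$ to a representative whose line is nearest to that of $u_g$. Let $M_j$ be the sum of $gg^T$ over the vectors assigned to $v_j$, and put $\pi_j=v_j^TM_jv_j$.

The representatives are more than $60^\circ$ apart. So $d(u_g,v_j)\ge1/2$ whenever $g$ is not assigned to $v_j$, and hence $1-\pi_j\le4s_{h_j}$. With $S=\sum_{f\text{ good}}w_fs_f$, we obtain
$$\sum_j\omega_j(1-\pi_j)\le4S.$$
If there are more than $n$ classes, keep only the $n$ heaviest. Since $0\le\pi_j\le1$ and $\sum_j\pi_j\le n$, the kept weight is at least $\sum_j\omega_j\pi_j$. So the discarded weight is at most $4S$.

For the kept classes, the matrix with columns $M_jv_j$ has operator norm at most one, because
$$\sum_jM_jv_jv_j^TM_j\preceq\sum_jM_j^2\preceq I.$$
Let the $b_j$ be the orthonormal columns of a polar factor of the matrix with columns $\omega_jv_j$. They maximize $\sum_j\omega_jb_j^Tv_j$ over all matrices of operator norm at most one. Summing over the kept classes,
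$$\sum_j\omega_jd(b_j,v_j)^2\le2\sum_j\omega_j(1-b_j^Tv_j)\le2\sum_j\omega_j(1-\pi_j)\le8S.$$

Complete the $b_j$ to a basis. Label each member of a kept class by its class, and all other vectors arbitrarily. Then
$$\sum_fw_fd(u_f,b_{j(f)})^2\le2(5S+8S)+4S+25\sum_{f\text{ not good}}w_fs_f\le30\sum_fw_fs_f,$$
and (8) finishes the proof. □

**Lemma 8.** *Suppose that a frame, an orthonormal basis $B$ and labels satisfy $\sum_f\operatorname{dist}(Hf,b_{j(f)})^2\le c\,\iota$. Then*
$$\ell:=\sum_{f,\alpha}\operatorname{dist}(L_\alpha f,b_{j(f)})^2\le(1+\sqrt c)^2\iota,\qquad \operatorname{off}(B)^2\le2\ell.$$

*Proof.* The first bound follows from $\operatorname{dist}(x,b)\le\operatorname{dist}(x,u_f)+\|x\|\,d(u_f,b)$ and $\sum_\alpha\|L_\alpha f\|^2=w_f$.

For the second, give the triple $(f,i,i')$ the weight $\|\mathbf U\times_1f^T\times_2b_i^T\times_3b_{i'}^T\|^2$. The triples with $i\ne j(f)$ weigh $\ell$ in total, and so do those with $i'\ne j(f)$. Together they include all triples with $i\ne i'$, whose total weight is $\operatorname{off}(B)^2$. □

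*Proof of Proposition 4.* Lemmas 7 and 8 give $\operatorname{off}(B)\le17\sqrt\iota$. Apply (7), let $t\to\infty$, and use compactness of the orthogonal group. □

*Proof of Theorem 3 for symmetric tensors.* Merge modes $4,\dots,m$ into one (a trivial mode if $m=3$), and apply Proposition 4. Let $\mathbf A$ be the diagonal part of $\mathbf W$ in the resulting basis.

For each of the $\binom m2$ pairs of modes, the entries whose two indices differ have squared norm $\operatorname{off}(B)^2$. Every nonconstant index tuple differs on at least $m-1$ pairs. Thus $\|\mathbf W-\mathbf A\|^2\le\frac m2\operatorname{off}(B)^2$, and (3) gives the bound on $E_k^{\rm sym}$. □

## Tensors without symmetry

For a general tensor, we create three nearly symmetric copies of each mode and apply Proposition 4. We then match the resulting bases.

Restrict each mode to the range of its flattening, which leaves the defects unchanged. Then $H_l=(\widehat W_l\widehat W_l^T)^{1/2}$ is invertible, and $V_l=\widehat W_l^TH_l^{-1}$ has orthonormal columns.

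To *split* a mode of type $l$ is to apply $V_l$ to it. This replaces it by $m-1$ modes, one of each other type, and preserves norms. Splitting mode $l$ of $\mathbf W$ gives $V_l\widehat W_l=T_l$.

Arrange the modes on a cycle, and put
$$\varepsilon_r=\max\{\delta_{r-1,r},\ \delta_{r+1,r},\ \delta_{r,r+1}\}.$$
By averaging over all cyclic orders, we may choose one with $\sum_r\varepsilon_r^2\le3m\delta^2$.

**Lemma 9.** *Each mode $r$ has an orthonormal basis with the following property. In both $T_{r-1}$ and $T_{r+1}$, the entries whose two mode-$r$ indices differ have norm at most $\rho_r=5200\,\varepsilon_r$.*

*Proof.* Let $l=r-1$ and $q=r+1$. These are distinct because $m\ge3$. Obtain $\mathbf U$ by splitting modes $l$ and $q$ of $\mathbf W$. It has three modes of type $r$. Call the original one mode 1, the one produced from $q$ mode 2, and the one produced from $l$ mode 3. Merge all remaining modes.

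The tensor $\mathbf U$ arises from $T_q$ by splitting a mode of type $l$. So exchanging modes 1 and 2 changes it by $\delta_{qr}$ in norm. Likewise, exchanging modes 1 and 3 changes it by $\delta_{lr}$. The six permutations of these modes have average length $3/2$ in the two exchanges. Hence the symmetrization $\mathbf U'$ over the three modes satisfies
$$\|\mathbf U-\mathbf U'\|\le\tfrac32\varepsilon_r.$$

We next bound $\delta_{12}(\mathbf U)$. We have $\widehat U_1=\widehat W_rZ^T$, where $Z$ performs the two splittings and has orthonormal columns. So $|\widehat U_1|=ZT_rZ^T$ is $T_r$ with both modes of type $l$ and both modes of type $q$ split. The splittings of type $l$ do not affect $\delta_{12}$, and we omit them.

Let $M_\alpha\in\mathbb R^{n_r\times n_q}$ be the slices of $\mathbf W$, with $\alpha$ indexing the other modes. What remains is the family of blocks
$$M_{\alpha_1}H_q^{-1}M_{\alpha_2}^TH_r^{-1}M_{\alpha_3}H_q^{-1}M_{\alpha_4}^T.$$
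Partial transposition transposes each block, which reverses $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)$. This reversal is a product of six adjacent exchanges.

The blocks of $T_q$ and $T_r$ are $M_\alpha H_q^{-1}M_\beta^T$ and $M_\alpha^TH_r^{-1}M_\beta$. Moreover, $\sum_\alpha M_\alpha M_\alpha^T=H_r^2$ and $\sum_\alpha M_\alpha^TM_\alpha=H_q^2$. Summing out the other two indices therefore shows that an adjacent exchange changes the family by exactly $\delta_{qr}$ or $\delta_{rq}$. Thus $\delta_{12}(\mathbf U)\le6\varepsilon_r$, and (2) gives
$$\delta_{12}(\mathbf U')\le(6+3\sqrt2)\,\varepsilon_r.$$

Apply Proposition 4 to $\mathbf U'$. In the resulting basis, the entries of $\mathbf U$ with different indices in modes 1 and 2 have norm at most $500(6+3\sqrt2)\varepsilon_r+\frac32\varepsilon_r\le\rho_r$. The same holds for modes 1 and 3. Undoing the other splitting gives the claims for $T_q$ and $T_l$. □

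*Proof of Theorem 3 in general.* Use the bases of Lemma 9 as coordinates. Fix $r$, and again write $l=r-1$ and $q=r+1$. We show that the index in mode $r$ nearly determines the index in mode $q$.

Let $P_j$ be the projection onto index $j$ in mode $q$, and put $\Pi_j=V_r^TP_jV_r$. These $n_r\times n_r$ matrices are positive semidefinite and sum to $I$. On modes $(r,q)$, define
$$G=\sum_j(I-\Pi_j)\otimes e_je_j^T,\qquad 0\preceq G\preceq I.$$
Then $\|G^{1/2}\mathbf W\|$ is the norm of the entries of $T_r$ whose mode-$q$ indices differ. It is therefore at most $\rho_q$.

Since $T_l^2=\widehat W_l^T\widehat W_l$, any matrix $F$ acting on modes $(r,q)$ satisfies $\|F\mathbf W\|=\|FT_l\|$. Let $T'$ be the part of $T_l$ that is diagonal in mode $r$. Then $\|T_l-T'\|\le\rho_r$, so $\|G^{1/2}T'\|\le\rho_q+\rho_r$.

Put $a_{ij}=\|(e_ie_i^T\otimes e_je_j^T)T'\|^2$. As $T'$ is block diagonal in mode $r$,
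$$\|G^{1/2}T'\|^2=\sum_{i,j}\big(1-(\Pi_j)_{ii}\big)a_{ij}\ge\sum_i\Big(\sum_ja_{ij}-\max_ja_{ij}\Big).$$
Choose $\varphi_r(i)$ to maximize $a_{ij}$ over $j$, and let $F$ project onto the pairs $(i,j)$ with $j\ne\varphi_r(i)$. The right side above is $\|FT'\|^2$. Hence
$$\|F\mathbf W\|=\|FT_l\|\le\rho_{r+1}+2\rho_r.$$

Let $\mathbf A$ retain the entries of $\mathbf W$ with $i_{r+1}=\varphi_r(i_r)$ for every $r$ around the cycle. Any one index of such an entry determines all the others, so (3) applies. Finally,
$$\|\mathbf W-\mathbf A\|^2\le\sum_r(\rho_{r+1}+2\rho_r)^2\le9\sum_r\rho_r^2\le27\cdot5200^2\,m\,\delta^2,$$
and $5200\sqrt{54}<4\cdot10^4$. □

## Sharpness, complexity and applications

### Dependence on the order

**Proposition 10.** *For every $m\ge3$, there is a symmetric tensor with $\tau_2=0$ and $E_2\ge\sqrt m\,\delta/6>0$.*

*Proof.* In dimension two, let $\mathbf W$ equal $m^{-1/2}$ on the $m$ index tuples that contain exactly one 2, and zero elsewhere. One slice is $(e_1e_2^T+e_2e_1^T)/\sqrt m$, another $m-2$ slices are $e_1e_1^T/\sqrt m$, and the rest vanish. Since $\sigma_1^2=(m-1)/m$, formula (4) gives
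$$\delta^2=\frac{4(m-2)}{m(m-1)}\le\frac4m.$$
The largest correlation of a symmetric tensor with a unit rank-one tensor is attained by a symmetric one (Banach 1938). Here its square is
$$\max_{0\le x\le1}mx(1-x)^{m-1}=(1-1/m)^{m-1}\le4/9.$$
Hence $E_2^2\ge1-8/9$. □

### Stability of the defining equations

The quadratic equations for odeco tensors state that each $\widehat W_l^T\widehat W_l$ is invariant under partial transposition (Boralevi et al. 2017). Define $\gamma_{lr}$ and $\gamma$ as in Definition 2, with $T_l^2$ in place of $T_l$.

**Corollary 11.** *Let $n=\max_ln_l$. The distance from $\mathbf W$ to the odeco tensors is at most $3C\sqrt m\,n^{1/4}\gamma^{1/2}$. Both exponents are optimal.*

*Proof.* Fix modes $r\ne q$, with slices $M_\alpha$ as above, and put
$$L_\alpha=\begin{pmatrix}0&M_\alpha\\M_\alpha^T&0\end{pmatrix},\qquad H^2=\sum_\alpha L_\alpha^2.$$
We may take $H=\operatorname{diag}(\sigma_i)$ invertible. With $D_{\alpha\beta}$ as in (4),
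$$\Delta^2:=\sum\|D_{\alpha\beta}\|^2=\delta_{rq}^2+\delta_{qr}^2,\qquad \Gamma^2:=\sum\|[L_\alpha,L_\beta]\|^2=\gamma_{rq}^2+\gamma_{qr}^2.$$

Let $K_\beta=H^{-1}\sum_\alpha L_\alpha[L_\alpha,L_\beta]$. Then $\sum_\beta\|K_\beta\|^2\le\Gamma^2$ and $[H^2,L_\beta]=HK_\beta-K_\beta^TH$. Dividing entry $(i,j)$ by $\sigma_i+\sigma_j$ gives $\sum_\beta\|[H,L_\beta]\|^2\le2\Gamma^2$.

For $s>0$, let $\Lambda=\operatorname{diag}(1/\max\{\sigma_i,s\})$. Replacing $H^{-1}$ by $\Lambda$ changes the family $(D_{\alpha\beta})$ by at most $2\|H-H^2\Lambda\|\le s\sqrt{2n}/2$. Furthermore,
$$L_\alpha\Lambda L_\beta-L_\beta\Lambda L_\alpha=\Lambda[L_\alpha,L_\beta]+[L_\alpha,\Lambda]L_\beta-[L_\beta,\Lambda]L_\alpha,$$
and an entrywise comparison gives $\|[L_\alpha,\Lambda]H\|\le\|[L_\alpha,H]\|/s$. Hence
$$\Delta\le s\sqrt{2n}/2+(1+2\sqrt2)\,\Gamma/s.$$
Optimizing $s$ gives $\Delta^2\le9\sqrt{2n}\,\Gamma$, and averaging over pairs of modes gives $\delta^2\le9\sqrt n\,\gamma$. Now apply Theorem 3 with the smallest mode as mode 1 and $k=n_1$.

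Scaling $\mathbf W$ forces the exponent of $\gamma$. For the direct sum of $N$ copies of a fixed tensor that is not odeco, $n$ grows like $N$, while $\delta$ and $\gamma$ grow like $\sqrt N$. The lower bound in Theorem 3 then forces the exponent of $n$. □

### Cost of evaluating the formula

For a symmetric tensor, (4) expands to
$$\delta^2=2\|\mathbf W\|^2-2\sum_{\alpha,\beta}\operatorname{tr}\big[(L_\alpha H^{-1}L_\beta)^2\big].$$
The sum is a contraction of two copies of $\sum_\alpha L_\alpha\otimes L_\alpha$. So $\delta$ and all the $\tau_k$ can be computed with $O(n^{m+2})$ arithmetic operations and one $n\times n$ eigen-decomposition. The frame iteration is needed only for the proof.

### Hypergraph partitioning

Let $\mathbf W$ be the symmetric affinity tensor of a hypergraph, with slices $L_\alpha$ and $H=(\widehat W_1\widehat W_1^T)^{1/2}$. The squared associativity of a partition is the sum in (1), evaluated at the normalized cluster indicators. Theorem 3 therefore certifies that every partition into $k$ clusters has squared associativity at most
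$$\|\mathbf W\|^2-\max\{\tau_k,\delta/3\}^2.$$

A two-sided formula also holds for actual clusters, if vertices may carry unequal weights within a cluster. Let $E_k^{\rm part}$ be the distance from $\mathbf W$ to the tensors $\sum_j\lambda_jx_j^{\otimes m}$ built from at most $k$ unit vectors with disjoint supports. Let $\iota_0$ be the impurity of the coordinate frame, that is,
$$\iota_0=\|\mathbf W\|^2-\sum_{i:\,He_i\ne0}\frac{\|\mathbf W\times_1e_i^T\times_2(He_i)^T\|^2}{\|He_i\|^2}.$$

**Proposition 12.** *For every symmetric tensor of order $m\ge3$,*
$$\max\{\tau_k,\ \sqrt{\iota_0}/3\}\le E_k^{\rm part}\le\tau_k+27\sqrt{m\,\iota_0}.$$

*Proof.* Suppose that $\sum_j\lambda_jx_j^{\otimes m}$ is at distance $\varepsilon$ from $\mathbf W$. Label vertex $i$ by the support containing it, or arbitrarily if there is none. Then
$$\sum_{i,\alpha}\operatorname{dist}(L_\alpha e_i,x_{j(i)})^2\le\varepsilon^2.$$
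By (2), $\|H-\sum_j|\lambda_j|x_jx_j^T\|\le\sqrt2\,\varepsilon$, so $\sum_i\operatorname{dist}(He_i,x_{j(i)})^2\le2\varepsilon^2$. The triangle inequality used in Lemma 8 gives $\sqrt{\iota_0}\le(1+\sqrt2)\varepsilon$. As before, $\tau_k\le\varepsilon$.

For the upper bound, apply Lemma 7 to the coordinate frame projected onto the range of $H$, labeling vertices with $He_i=0$ arbitrarily. The labels define clusters $C_j$, and there are vectors $a_j$ supported on $C_j$ with
$$\Big\|H-\sum_jb_ja_j^T\Big\|^2\le120\,\iota_0.$$
For each nonempty cluster, write $a_j=\|a_j\|x_j$ with $x_j$ a unit vector supported on $C_j$. Since $|\sum_jb_ja_j^T|=\sum_j\|a_j\|x_jx_j^T$, inequality (2) gives
$$\sum_i\operatorname{dist}(He_i,x_{j(i)})^2\le240\,\iota_0.$$

Complete the $x_j$ to a basis and apply Lemma 8, whose proof does not need $H$ to be invertible. We get $\sqrt\ell\le16.5\sqrt{\iota_0}$. In this basis, the off-diagonal entries of $\mathbf W$ have squared norm at most $\frac m2\operatorname{off}(B)^2\le m\ell$. The diagonal entries at the added basis vectors have squared norm at most $\ell$. Now (3) gives
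$$E_k^{\rm part}\le\tau_k+\sqrt{2(m+1)\ell}\le\tau_k+27\sqrt{m\,\iota_0}.\qquad\square$$

For the coordinate frame, the construction in Lemma 7 takes $O(n^3)$ operations and one SVD. The clusters in Proposition 12 thus cost no more, up to a constant, than the multilinear SVD itself. They require no $k$-means step and no assumption on cluster sizes or eigen-gaps.

## Conclusion

The multilinear SVD determines the error of the best orthogonal approximation of any real tensor up to a factor $O(\sqrt m)$. The singular values account for the limit on the number of terms. The polar defect accounts for the failure of the tensor to be diagonalizable. Our constants are large, and we have not determined their best values. The argument is also specific to real tensors, since over the complex numbers the polar defect is not invariant under unitary changes of basis.
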